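\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Minf}{\mathcal{M}^{\infty}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}

\title{Hilbert's 1888 Theorem for Mean Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the degrees $2d$ and numbers of variables $n$ for which the
power mean inequalities account for all nonnegative polynomials.  If
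$n\le2$, $2d=2$ or $(n,2d)=(3,4)$, then every nonnegative polynomial,
homogeneous or not, is the arithmetic mean minus the geometric mean of two
sums of squares.  In all other cases there are positive definite forms that
cannot be obtained from squares by any finite sequence of additions,
multiplications and power mean inequalities, whatever the degrees of the
intermediate polynomials.  The separating examples come from the Lax--Lax
quartic and from ternary forms with $d^2+1$ real zeros.  We also show that,
unlike sums of squares, mean polynomials admit uniform denominators for
ternary forms of each degree and for quaternary quartics.
\end{abstract}

\maketitle

\section{introduction}\label{sec:intro}

Let $\cP_{n,2d}$ be the cone of nonnegative real forms of degree $2d$ in $n$
variables.  We call $(n,2d)$ a \emph{Hilbert case} if $n\le2$, $2d=2$ or
$(n,2d)=(3,4)$.  Three successively larger cones of certificates have been
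considered:

\begin{itemize}
  \item Sums of squares (SOS).  They fill $\cP_{n,2d}$ exactly in the
  Hilbert cases~\cite{Hil88}.
  \item Sums of squares plus sums of nonnegative circuit polynomials
  (SOSONC).  Again equality holds only in the Hilbert cases, by
  Averkov~\cite[Corollary~2.17]{Ave19}.  Dressler, Kuhlmann and
  Schick~\cite{DKS} gave explicit separating forms.
  \item The mean polynomials of Ghasemi and Kuhlmann~\cite{GK}, generated by
  \[
  M_{q,p}(L,w)=M_q(L,w)^{c}-M_p(L,w)^{c},\qquad
  M_p(L,w)=\Bigl(\sum w_iL_i^p\Bigr)^{1/p}.
  \]
  Here $q>p\ge0$ are integers, the weights $w_i>0$ sum to $1$, and the $L_i$
  are polynomials.  One takes $c=\operatorname{lcm}(q,p)$ if $p>0$.  If
  $p=0$, then $c=q$ and $M_0$ is the geometric mean.
\end{itemize}

Polynomial arguments make it possible to apply a mean inequality to
polynomials that were themselves certified by mean inequalities.  We ask how
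far this leads: \emph{starting from squares, can every nonnegative
polynomial be reached by sums, products and power mean inequalities?}
Let $T_\infty$ be the set of polynomials that can be reached
(Definition~\ref{dfn:T}), and let $\Minf_{n,2d}$ be the cone of forms of
degree $2d$ in $T_\infty$.  The arguments of a mean inequality must already
have been certified, since otherwise the identity
$f=M_{1,0}((2f,0),(\frac12,\frac12))$ makes the question empty.

We obtain the following answers.

\begin{enumerate}
  \item In the Hilbert cases every nonnegative polynomial of degree at most
  $2d$ in $n$ variables, \emph{homogeneous or not}, is a single mean
  polynomial
  \begin{equation}\label{eq:two}
  f=\frac{\sigma_1+\sigma_2}{2}-\sqrt{\sigma_1\sigma_2},\qquad
  \sigma_1,\sigma_2\text{ sums of squares}.
  \end{equation}
  In all other cases $\Minf_{n,2d}$ is not even dense in $\cP_{n,2d}$
  (Theorem~\ref{thm:main}).  For inhomogeneous polynomials of degree at
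  least four, means therefore gain exactly one variable over sums of squares.

  \item A squarefree polynomial has the shape~\eqref{eq:two} if and only if
  it is a sum of squares in every local ring (Theorem~\ref{thm:local}).
  This yields uniform denominators for $\cP_{3,2d}$ and $\cP_{4,4}$
  (Corollary~\ref{crl:uniform}).

  \item The Lax--Lax quartic lies outside the closure of $\Minf_{4,4}$
  (Theorem~\ref{thm:lax}).  For every $d\ge3$, the general member of a family
  of nonnegative forms with $d^2+1$ real zeros lies outside the closure of
  $\Minf_{3,2d}$ (Theorem~\ref{thm:ternary}).
\end{enumerate}

The positive statements follow by a short argument from local results of
Scheiderer~\cite{Sch01} and Benoist~\cite{Ben22}.  Most of the paper is
devoted to the negative ones, which strengthen the theorem
of~\cite{Ave19,DKS}.  Three difficulties arise.  First, $T_\infty$ is stable
under all polynomial substitutions, so monomial supports give no obstruction.
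Second, the terms of lowest degree of the two means may cancel.  We control
this by a version of the Mason--Stothers argument~\cite{Sto81}.  Third, a
ternary counterexample cannot in general be carried to higher degree by
multiplying it by a power of a variable, because of~(2).  Each degree needs
its own example.

Section~\ref{sec:prelim} defines $T_\infty$, and Section~\ref{sec:local}
proves the positive results.  Section~\ref{sec:initial} describes the initial
forms of the elements of $T_\infty$.  This description is applied to quartics
in Section~\ref{sec:quartic} and to ternary forms in
Section~\ref{sec:ternary}.  Section~\ref{sec:main} assembles the
classification.

\section{preliminaries on iterated means}\label{sec:prelim}

Let $A=\reals[X_1,\dots,X_n]$, and let $\Sigma\subseteq A$ be the set of sums
of squares.  A \emph{preordering} is a subset of $A$ that contains $\Sigma$
and is closed under sums and products.  We write $H_{n,e}$ for the space of
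forms of degree $e$, and $\cZ(f)$ for the real projective zero set of a form.
For $0\ne F\in A$, the nonzero homogeneous component of lowest degree is
$\ini F$, and its degree is $\ord F$.

Irreducibility is meant over $\reals$ unless stated otherwise, and $\ord_\pi$
is the multiplicity of an irreducible factor $\pi$.  An irreducible
polynomial that changes sign divides a nonzero nonnegative polynomial to an
even power.  Hence a reducible nonnegative form is a square or a product of
two nonconstant nonnegative forms.  We shall also use the inequality
\begin{equation}\label{eq:frontier}
\dim(\overline{E}\setminus E)<\dim E
\end{equation}
for nonempty semialgebraic sets $E$ \cite[Proposition~2.8.13]{BCR98}.

\begin{dfn}\label{dfn:T}
Let $L_1,\dots,L_m\in A$ be nonnegative, and let $w_1,\dots,w_m$ be positive
reals with sum $1$.  If $h\in A$ satisfies $|h|=\prod L_i^{w_i}$ on
$\reals^n$, we call
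\[
G=\sum w_iL_i-h
\]
an \emph{AM--GM difference} with arguments $L_i$.  We let $T_\infty$ be the
smallest preordering of nonnegative polynomials that contains every AM--GM
difference whose arguments it contains, and put
$\Minf_{n,2d}=T_\infty\cap H_{n,2d}$.
\end{dfn}

The AM--GM inequality gives $G\ge0$, and
\begin{equation}\label{eq:equality}
G(\xi)=0\iff L_1(\xi)=\dots=L_m(\xi)=h(\xi).
\end{equation}
Substituting polynomials for the variables takes AM--GM differences to AM--GM
differences, so it preserves membership in $T_\infty$.  A nonnegative circuit
polynomial is a convex combination of two differences $\sum w_iL_i\pm h$ whose
arguments are monomial squares.  Thus $T_\infty$ contains the SOSONC cone.
The other power means need not be added separately.

\begin{prop}\label{prop:orders}
Let $q>p\ge0$, and suppose that $M_{q,p}(L,w)$ is a polynomial.  If all $L_i$
lie in $T_\infty$, or if $q$ is even, then $M_{q,p}(L,w)\in T_\infty$.  If $q$
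is even and $p\ge1$, it is a sum of squares.
\end{prop}

\begin{proof}
For $p=0$ we have an AM--GM difference with arguments $L_i^q$.  Let $p\ge1$
and $S_k=\sum w_iL_i^k$, so that $M_{q,p}=S_q^{c/q}-S_p^{c/p}$.  For
$a\ge b\ge1$,
\begin{equation}\label{eq:spread}
S_{a+1}S_{b-1}-S_aS_b=\sum_{i<j}w_iw_j(L_iL_j)^{b-1}(L_i-L_j)^2
\sum_{r=0}^{a-b}L_i^rL_j^{a-b-r}.
\end{equation}
Suppose that $k_1,k_2,\ldots\in\{0,\dots,q\}$ have sum $sq$.  If one of them
lies strictly between $0$ and $q$, then two do, say $a\ge b$.  Replace these
by $a+1$ and $b-1$.  This increases $\sum k_j^2$, so repeating it ends with
$s$ entries equal to $q$ and the rest zero.  By~\eqref{eq:spread},
$S_q^s-\prod S_{k_j}$ lies in the preordering generated by the $L_i$.  This
settles the case $L_i\in T_\infty$.

If $q$ and all $k_j$ are even, the same argument applied to the $L_i^2$ gives
a sum of squares.  This covers even $p$.  For odd $p$ the number $c/p$ is
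even, and $S_{p-1}S_{p+1}-S_p^2\in\Sigma$ by~\eqref{eq:spread}.  So both
$S_q^{c/q}-(S_{p-1}S_{p+1})^{c/2p}$ and $(S_{p-1}S_{p+1})^{c/2p}-S_p^{c/p}$
lie in $\Sigma$.
\end{proof}

\begin{rem}
The telescoping is that of Frenkel and Horv\'ath~\cite[Theorem~4]{FH14},
combined with the treatment of the odd moment in~\cite[Theorem~4.5]{GK}.
The last assertion answers the first question of~\cite[Remark~4.3]{GK}.
\end{rem}

\begin{lemma}\label{lem:factor}
In Definition~\ref{dfn:T}, suppose that no $L_i$ is zero.  Then
$\ord_\pi h=\sum w_i\ord_\pi L_i$ for every irreducible $\pi$.  In
particular, $\ord h=\sum w_i\ord L_i$, and every irreducible factor of an
$L_i$ divides $h$.
\end{lemma}

\begin{proof}
Choose a partial derivative $\partial$ with $\partial\pi\ne0$.  Logarithmic
differentiation gives $\partial h/h=\sum w_i\,\partial L_i/L_i$.  Expand both
sides over the irreducible factors.  Only the term $\partial\pi/\pi$ has a
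pole along $\pi$, so its coefficients on the two sides agree.
\end{proof}

\section{polynomials without bad points}\label{sec:local}

A polynomial $f$ has \emph{no bad points} if it is a sum of squares in
$A_{\mathfrak m}$ for every maximal ideal $\mathfrak m$, real or not.  Over
any real closed field, this holds for
\begin{itemize}
  \item strictly positive polynomials \cite[Corollary~2.4]{Sch01};
  \item nonnegative polynomials in two variables \cite[Theorem~4.8]{Sch01};
  \item nonnegative polynomials of degree at most four in three variables
  \cite[Theorem~2.4]{Ben22}.
\end{itemize}

\begin{thm}[Two arguments suffice]\label{thm:local}
If $f$ has no bad points, then it has a representation~\eqref{eq:two}.  The
converse holds when $f$ is squarefree.
\end{thm}

\begin{proof}
The set $J=\{s\in\Sigma\mid sf\in\Sigma\}$ is closed under addition and under
multiplication by $\Sigma$.  Since $A=\Sigma-\Sigma$, the set $J-J$ is an
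ideal.  For each $\mathfrak m$, clearing denominators gives a square in
$J\setminus\mathfrak m$.  Hence $1\in J-J$; that is, there is an $a$ with
\begin{equation}\label{eq:a}
a,\quad af,\quad(1+a)f\ \in\Sigma .
\end{equation}
Put $\sigma_1=2(1+a)^2f$ and $\sigma_2=2a^2f$.  These are sums of squares with
geometric mean $2a(1+a)f$, and~\eqref{eq:two} follows.

Conversely, let a squarefree $f$ satisfy~\eqref{eq:two}.  If
$\sigma_1\sigma_2=0$, then $f\in\Sigma$.  Otherwise, as $\sigma_1\sigma_2$ is
a square, we can write $\sigma_1=2gb^2$, $\sigma_2=2ga^2$ and
$\sqrt{\sigma_1\sigma_2}=2gab$ with $a,b,g\in A$.  Then $f=g(b-a)^2$, so $b-a$
is a nonzero constant.  Thus $a^2f,b^2f\in\Sigma$, and no maximal ideal
contains both $a$ and $b$.
\end{proof}

Reznick~\cite{Rez05} showed that, outside the Hilbert cases, no single nonzero
form multiplies all of $\cP_{n,2d}$ into $\Sigma$.  Mean polynomials behave
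differently.

\begin{crl}[Uniform denominators]\label{crl:uniform}
Let $n=3$ and $d$ be arbitrary, or let $(n,2d)=(4,4)$.  There is an $N=N(n,d)$
such that, for every $f\in\cP_{n,2d}$, the form $X_n^{2N}f$ has a
representation~\eqref{eq:two} with forms $\sigma_1,\sigma_2$ of degree
$2d+2N$.
\end{crl}

\begin{proof}
Set $X_n=1$.  The existence of an $a$ of degree at most $N$
satisfying~\eqref{eq:a} is a first-order condition on the coefficients of $f$.
Over any real closed field, each nonnegative $f$ satisfies it for some $N$, by
the cited results and the preceding proof.  The compactness theorem gives an
$N$ that works for all $f$.  Now homogenise $a$ and $1+a$ to degree $N$.
\end{proof}

\begin{rem}\label{rem:robinson}
Robinson's form
\[
R=X^6+Y^6+Z^6-X^4(Y^2+Z^2)-Y^4(X^2+Z^2)-Z^4(X^2+Y^2)+3X^2Y^2Z^2
\]
satisfies the classical identity
\[
(X^2+Y^2)R=X^2Z^2(X^2-Z^2)^2+Y^2Z^2(Y^2-Z^2)^2+(X^2-Y^2)^2(X^2+Y^2-Z^2)^2 .
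\]
By symmetry $(X^2+Y^2+Z^2)R\in\Sigma$ too.  So $Z^4R$ has the
shape~\eqref{eq:two}, with $\sigma_1=2(X^2+Y^2+Z^2)^2R$ and
$\sigma_2=2(X^2+Y^2)^2R$.
\end{rem}

\section{initial forms of iterated means}\label{sec:initial}

\subsection{Three families of forms}

Fix $n$ and $d\ge1$.  Let $\mathcal R\subseteq\cP_{n,2d}$ consist of $0$ and
the reducible forms.  Let $\mathcal S\subseteq\cP_{n,2d}$ consist of the $f$
such that $uf\in\Sigma$ for some nonzero form $u$ of degree at most
$\max\{0,\frac{2d}3-2\}$.  Both sets are closed, as one sees by normalising a
factor or the multiplier.  If $0\ne f\in\mathcal S$, then $\cZ(f)$ lies on a
hypersurface of degree at most $\max\{d,\frac{4d}3-1\}$.

The third family consists of circuit polynomials evaluated at irreducible
forms.  We write $\pi^a=\prod\pi_k^{a_k}$.

\begin{dfn}
A \emph{type} $\tau$ consists of positive integers $e_1,\dots,e_K$, linearly
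independent vectors $a_1,\dots,a_m\in\mathbb Z_{\ge0}^K$, a vector
$b=\sum w_ia_i\in\mathbb Z_{>0}^K$ with $w_i>0$ and $\sum w_i=1$, and a sign
$\eta=\pm1$, such that
\[
\sum_ke_ka_{ik}=2d\ \text{ for all }i,\qquad
\min_ia_{ik}=0\ \text{ for all }k .
\]
Let $\cG_\tau$ be the set of AM--GM differences
\[
f=\sum w_i\pi^{a_i}-h,\qquad h=\eta\,\pi^b,
\]
where the $\pi_k\in H_{n,e_k}$ are pairwise nonproportional irreducible forms,
and $\pi_k\ge0$ whenever some $a_{ik}$ is odd.
\end{dfn}

Since $\sum e_k\le\sum e_kb_k=2d$, there are finitely many types.  Each
$\cG_\tau$ is semialgebraic and stable under positive scaling, and
\[
\dim\cG_\tau\le D(\tau):=\sum_k\dim H_{n,e_k}.
\]
For every $k$, some $a_{ik}$ exceeds the average $b_k\ge1$.  Hence $e_k\le d$.

Suppose that $e_1=d$.  Then $b_1=1$, and exactly one of the arguments equals
$\pi_1^2$, say $\pi^{a_1}$.  Write $h=\pi_1h'$.

\begin{lemma}\label{lem:large}
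If $e_1=d$ and $f\in\cG_\tau$, then the nonzero form $\pi_1-h'$ of degree $d$
vanishes on $\cZ(f)$.
\end{lemma}

\begin{proof}
At a zero $\xi$ we have $\pi_1^2=\pi_1h'$ by~\eqref{eq:equality}.  If
$\pi_1(\xi)=0$, then all arguments vanish at $\xi$.  One of them is not
divisible by $\pi_1$, so some other $\pi_k$ vanishes at $\xi$, and so does
$h'$.  The form is nonzero because $\pi_1\nmid h'$.
\end{proof}

Call $\tau$ \emph{split} if, after renumbering, $e_1=d$ and all $a_{i1}$ are
even.  Then $w_1=\frac12$ and
\begin{equation}\label{eq:split}
2f=(\pi_1-h')^2+f^*,\qquad f^*=\sum_{i\ge2}2w_i\pi^{a_i}-h'^2,
\end{equation}
where $f^*$ is an AM--GM difference involving only $\pi_2,\dots,\pi_K$.  For
split $\tau$ let $\cG^*_\tau$ be the set of these $f^*$; otherwise put
$\cG_\tau^*=\cG_\tau$.  A type with $e_1=d$ is split if $d$ is odd and
$\cG_\tau\neq\emptyset$.  It is also split if $e_2=d$, and then $f^*=0$.

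\subsection{The structure theorem}

\begin{thm}\label{thm:initial}
If $F\in T_\infty$ has order $2d>0$, then $\ini F$ is a sum of forms from
$\mathcal R$, $\mathcal S$ and the sets $\cG_\tau$.
\end{thm}

\begin{proof}
Let $U$ consist of $0$ and of the nonnegative polynomials whose initial form
is constant or is such a sum, in its own degree.  Initial forms are
multiplicative, and those of nonnegative polynomials cannot cancel.  So $U$ is
a preordering.  It remains to show that a nonzero AM--GM difference
$G=\sum w_iL_i-h$ with $L_i\in U$ lies in $U$.

If some $L_i$ is zero, or if the $L_i$ do not all have the same order, then
$\ini G=\ini\sum w_iL_i$ by Lemma~\ref{lem:factor}, and we are done.  So let
all $L_i$, and hence $h$, have order $\mu$.  Put $l_i=\ini L_i$ and
$l=\ini h$.  Passing to the limit along rays gives $|l|=\prod l_i^{w_i}$.

\smallskip
\noindent\textit{Case 1: $f:=\sum w_il_i-l\ne0$.}
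Then $f=\ini G$, and we may assume $\mu=2d>0$.  Let $\pi_1,\dots,\pi_K$ be the
irreducible factors of $l$, where those that do not change sign are taken
nonnegative.  By Lemma~\ref{lem:factor},
\[
l_i=c_i\pi^{a_i},\qquad l=\pm c(w)\pi^b,\qquad b=\sum w_ia_i,
\]
with $c_i>0$ and $c(w)=\prod c_i^{w_i}$.

We make the usual reduction to circuits (compare~\cite{MCW21}).  Write
$w=\sum\theta_tw^{(t)}$ as a convex combination of vertices of the polytope
\[
\Bigl\{w'\ge0\Bigm|\sum w_i'=1,\ \sum w_i'a_i=b\Bigr\}.
\]
The function $c$ is convex, so $c(w)\le\sum\theta_tc(w^{(t)})$.  Hence $f$ is
a convex combination of the AM--GM differences
$\sum_iw_i^{(t)}l_i\pm c(w^{(t)})\pi^b$.  The $a_i$ in the support of a vertex
are affinely independent.  They lie on an affine hyperplane missing the
origin, so they are linearly independent.  We may thus assume that all the
$a_i$ are linearly independent.

If the $l_i$ have a common irreducible factor, it divides $f$.  Then either
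$f\in\mathcal R$, or $f$ is a positive multiple of $l_1\in U$.  Otherwise
rescale the $\pi_k$ by positive constants so that every $c_i$ equals $1$.
This puts $f$ in some $\cG_\tau$.

\smallskip
\noindent\textit{Case 2: $\sum w_il_i=l$.}
By~\eqref{eq:equality}, $l_i=l$ for all $i$.  Let
$\nu=\min_i\ord(L_i-h)>\mu$, and let $\delta_i$ be the component of $L_i-h$ of
degree $\nu$.  For $\xi$ with $l(\xi)>0$ and small $t>0$, write
\[
\frac{L_i(t\xi)}{h(t\xi)}=1+\varepsilon_i,\qquad
\varepsilon_i=t^{\nu-\mu}\frac{\delta_i(\xi)}{l(\xi)}+O(t^{\nu-\mu+1}).
\]
We have $\sum w_i\log(1+\varepsilon_i)=0$, and therefore
$G(t\xi)=h(t\xi)\sum w_i(\varepsilon_i-\log(1+\varepsilon_i))$.  Comparing
lowest terms in these two identities gives, for $f=\ini G$,
\begin{equation}\label{eq:variance}
\sum w_i\delta_i=0,\qquad 2lf=\sum w_i\delta_i^2 .
\end{equation}
In particular $2d=\deg f=2\nu-\mu\ge\mu+2$.  We assume that $f$ is irreducible
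and show that $f\in\mathcal S$.

Let $\pi$ be an irreducible factor of $l$.  Put $k=\ord_\pi l$ and
$s=\min_i\ord_\pi\delta_i$.  Since $\pi\nmid f$, we have $2s\le k$.  We claim
that
\begin{equation}\label{eq:mason}
k\le3s-1 .
\end{equation}
The residues of the $\delta_i/\pi^s$ modulo $\pi$ are not all zero, and their
weighted sum is zero.  So two of them are nonzero and distinct.  This gives
indices $i,j$ for which $\delta_i$, $\delta_j$ and
$\delta=\delta_i-\delta_j$ all have multiplicity exactly $s$ at $\pi$.

Let $\rho_i$ be the product of the distinct irreducible factors of $L_i$.  By
Lemma~\ref{lem:factor} it divides $L_i-h$.  Hence $\ini\rho_i$ divides
$\delta_i$, and $\ord_\pi\ini\rho_i\le s$.  The same holds for $\rho_j$.
Choose a partial derivative with $\partial\pi\ne0$, and put
\[
W=L_j\,\partial L_i-L_i\,\partial L_j
 =L_j\,\partial(L_i-L_j)-(L_i-L_j)\,\partial L_j .
\]
Since $s\ne k$, the form $l\,\partial\delta-\delta\,\partial l$ has
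multiplicity exactly $k+s-1$ at $\pi$.  In particular it is nonzero, so it
equals $\ini W$.  Now $L_iL_j$ divides $\rho_i\rho_jW$.  Taking initial forms
gives $2k\le2s+(k+s-1)$, which is~\eqref{eq:mason}.

Let $\Delta=\prod\pi^{s}$, the product being over the irreducible factors of
$l$, each with its own $s$, and put $u=l/\Delta^2$.  Then
\[
2uf=\sum w_i(\delta_i/\Delta)^2 .
\]
If $u$ is constant, we are done.  A linear factor of $u$ would divide every
$\delta_i/\Delta$, contrary to the definition of $s$.  So all irreducible
factors of $u$ have degree at least $2$.  By~\eqref{eq:mason} their
multiplicities in $u$ satisfy $k-2s\le(k-2)/3$.  Hence
$\deg u\le(\mu-4)/3\le\frac{2d}3-2$.
\end{proof}

\begin{crl}\label{crl:closure}
Every form in the closure of $\Minf_{n,2d}$ is a finite sum of forms from
$\mathcal R$, $\mathcal S$ and the sets $\overline{\cG_\tau^*}$.
\end{crl}

\begin{proof}
The union of these sets is a closed subset of $\cP_{n,2d}$, stable under
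positive scaling.  As $\cP_{n,2d}$ has a compact base, the convex cone
generated by this union is closed.  It contains $\Minf_{n,2d}$ by
Theorem~\ref{thm:initial} and~\eqref{eq:split}.
\end{proof}

\section{quaternary quartics}\label{sec:quartic}

The form
\[
\Lambda=\sum_{i=1}^5\prod_{j\ne i}(X_i-X_j)
\]
is nonnegative and not a sum of squares~\cite{LL78}.  It is invariant under
translation along $(1,\dots,1)$, and we regard it as a quaternary quartic on
$\reals^5/\reals(1,\dots,1)$.  It vanishes on the set $\Gamma$ of the ten
points $\mathbf e_i+\mathbf e_j$, $i<j$.

No quadric contains $\Gamma$.  Indeed, the symmetric matrix $(q_{ij})$ of such
a quadric has zero row sums and $2q_{ij}=-q_{ii}-q_{jj}$ for $i\ne j$.  This
gives $q_{ii}=-\sum_jq_{jj}$ for every $i$, so the matrix is zero.

\begin{thm}\label{thm:lax}
The form $\Lambda$ does not lie in the closure of $\Minf_{4,4}$.
\end{thm}

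\begin{proof}
Suppose it does, and let $g$ be a nonzero summand given by
Corollary~\ref{crl:closure}.  Then $g$ vanishes on $\Gamma$, so it is not a
sum of squares.  For $d=2$ we have $\mathcal R\cup\mathcal S\subseteq\Sigma$.
Hence $g\in\overline{\cG_\tau^*}$ for some $\tau$.  The SOS cone is closed, so
$\cG^*_\tau\not\subseteq\Sigma$.

\smallskip
\noindent\textit{Types with a quadratic factor.}
If $\tau$ is split, then each $f^*$ is zero or a nonnegative quartic in at
most two linear forms, so it is SOS.  If $e_1=2$ and $\tau$ is not split, then
$\pi_1\ge0$ and there are at most two further factors, both linear.  Regard
these as variables and replace $\pi_1$ by $t^2$.  We obtain a nonnegative
quartic in at most three variables that is even in $t$.  By Hilbert's theorem
and averaging over $t\mapsto-t$, it equals $\sigma_0+t^2\sigma_1$, where
$\sigma_0,\sigma_1$ are sums of squares of polynomials in $t^2$ and the other
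variables.  Since $\pi_1\in\Sigma$, we again get $\cG^*_\tau\subseteq\Sigma$.

\smallskip
\noindent\textit{Types with linear factors only.}
If $K\le3$, Hilbert's theorem gives $\cG_\tau\subseteq\Sigma$.  So $K=4$ and
$b=(1,1,1,1)$.  We claim that the zeros of every $f\in\cG_\tau$ lie on a
quadric.  If all arguments are fourth powers, then $\pi_1^2=\pi_2^2$ on
$\cZ(f)$.  Otherwise let $\pi^{a_1}=\pi_1^2\pi_2^2$, and consider the quadric
$\pi_1\pi_2=\eta\,\pi_3\pi_4$.  By~\eqref{eq:equality} it contains the zeros
at which $h\ne0$.  At any other zero all arguments vanish, so $\pi_1\pi_2=0$.
If $\pi_3\pi_4\ne0$ there, then $a_{i1}+a_{i2}\ge2$ for all $i$, with strict
inequality for $i=1$.  This contradicts $b_1+b_2=2$ and proves the claim.

Thus $g$ lies in $\overline{\cG_\tau}\setminus\cG_\tau$.  This set is
$\mathrm{GL}_4(\reals)$-invariant and has dimension at most $15$,
by~\eqref{eq:frontier} and $D(\tau)=16$.  On the other hand, a nonnegative
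quaternary quartic with infinitely many real zeros is SOS
\cite[Theorem~5.1]{CLR80}.  So $\cZ(g)$ is finite, and the identity component
of the stabiliser of $g$ fixes $\Gamma$ pointwise.  The five points
$\mathbf e_i+\mathbf e_{i+1}$, with indices modulo $5$, form a projective
frame.  This component therefore consists of scalars, and is trivial.  The
orbit of $g$ has dimension $16$, a contradiction.
\end{proof}

\section{ternary forms of every degree}\label{sec:ternary}

Throughout this section $n=3$ and $d\ge3$.  Put
$\alpha(d)=\lfloor4d/3\rfloor$, so that $\alpha(d)>d$.  A real zero of a
nonnegative form is \emph{nondegenerate} if the Hessian in an affine chart is
positive definite there.

\begin{dfn}
A form $f\in\cP_{3,2d}$ is \emph{admissible} if it is irreducible over
$\complexes$, and its real zeros are nondegenerate, number at least $d^2+1$,
and lie on no curve of degree less than $\alpha(d)$.
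\end{dfn}

We use two standard facts.
\begin{itemize}
  \item[(F1)] The singular points of an irreducible complex plane curve of
  degree $k$ impose independent linear conditions on the forms of each degree
  $\ge k-3$.  This follows from the independence of the adjoint
  conditions~\cite{Gor52}.
  \item[(F2)] A nondegenerate local minimum $\xi$ persists under small
  perturbations.  The minimum value depends smoothly on the perturbation, and
  its derivative in the direction $v$ is $v(\xi)$.
\end{itemize}

\subsection{Existence of admissible forms}

Forms with more than $d^2$ isolated real zeros are constructed
in~\cite{CLR80,BDIM19}.  We also need to control the curves through the zeros.
We use the Chebyshev substitution of Choi, Lam and Reznick~\cite{CLR80}, and
then an elementary case of the deformation to the normal cone employed
in~\cite{BDIM19}.

\begin{lemma}\label{lem:pullback}
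Admissible forms exist when $d=3j$.
\end{lemma}

\begin{proof}
The real zeros of the form $R$ of Remark~\ref{rem:robinson} are
$(1:\pm1:\pm1)$ and the permutations of $(1:\pm1:0)$.  These ten zeros are
nondegenerate and lie on no cubic; see~\cite{Rez07}.  The form $R$ is
irreducible over $\complexes$, since otherwise it would be a sum of squares.
We take $f=R\circ\phi$ for a suitable triple $\phi$ of real forms of degree
$j$.

Choose coordinates in which the ten zeros lie in the square $(-1,1)^2$ of the
chart $Z=1$, and let $C_j$ be the Chebyshev polynomial of degree $j$.  The
triple
\[
\phi=\bigl(Z^jC_j(X/Z),\,Z^jC_j(Y/Z),\,Z^j\bigr)
\]
has no common complex zero.  Each of the ten points has $j^2$ distinct real
preimages, at which $\phi$ is unramified.  These properties hold for all
nearby real triples as well.

Irreducibility of $R\circ\phi$ over $\complexes$ is a Zariski open condition
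on $\phi$.  To see that it can be met, take general coordinates and
$\phi=(X^j,Y^j,Z^j)$.  On the curve $R=0$, each of $X/Z$ and $Y/Z$ has a
simple zero at which the other is a unit.  By Kummer theory, adjoining their
$j$th roots gives a field extension of degree $j^2$.  So the preimage of the
curve is reduced and irreducible.  We can therefore choose $\phi$ near the
Chebyshev triple with $f$ irreducible over $\complexes$.  Then $f$ has
$10j^2\ge d^2+1$ real zeros, all nondegenerate.

Finally, $\complexes[X,Y,Z]$ is free over $\complexes[\phi]$, with a
homogeneous basis $\beta_1,\dots,\beta_{j^3}$.  Suppose that a nonzero form
$g=\sum g_k(\phi)\beta_k$ vanishes on $\cZ(f)$.  The fibre of
$\phi\colon\complexes^3\to\complexes^3$ over a vector $\zeta$ representing a
point of $\cZ(R)$ consists of $j^3$ distinct points.  It is thus reduced, and
$g$ vanishes on it, so all $g_k(\zeta)=0$.  Every nonzero $g_k$ therefore has
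degree at least $4$, and $\deg g\ge4j=\alpha(d)$.
\end{proof}

\begin{lemma}\label{lem:line}
If there is an admissible form of degree $2d$ and $d\not\equiv2\pmod3$, then
there is one of degree $2d+2$.
\end{lemma}

\begin{proof}
Let $f$ be admissible, with coordinates chosen so that the line $Y=0$ misses
$\cZ(f)$.  Write the positive definite binary form $a=f(X,0,Z)$ as
$a_1^2+a_2^2$, where $a_1+ia_2$ collects its roots in the upper half plane.
Then $a_1,a_2$ are coprime of degree $d$.  Choose a binary form $s(X,Z)$ of
degree $2d+1$ with distinct real roots, and write $s=a_1b_2-a_2b_1$ with forms
$b_1,b_2$ of degree $d+1$.  With $B=a_1b_1+a_2b_2$ and $C=b_1^2+b_2^2$ we have
\[
E:=ay^2+2By+C=a(y+B/a)^2+s^2/a .
\]
Consider $E$ on the cylinder $X^2+Z^2=1$, $y\in\reals$, with antipodal points
identified.  It is nonnegative and has exactly $2d+1$ zeros, all
nondegenerate.

For $v\in H_{3,2d-1}$ and a binary form $c(X,Z)$ of degree $2d+2$, put
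\[
F=Y^2(f+Yv)+2\varepsilon YB+\varepsilon^2(C+c),\qquad
\widetilde F(X,y,Z)=\varepsilon^{-2}F(X,\varepsilon y,Z).
\]
Both are polynomial in $\varepsilon$.  At $\varepsilon=0$ they equal
$Y^2(f+Yv)$ and $E+c$.  Consider the local minimum values of $F$ near the
points $\xi\in\cZ(f)$, and of $\widetilde F$ near the zeros $\zeta$ of $E$.
By~(F2), their derivative in $(v,c)$ at $(\varepsilon,v,c)=0$ is
\[
(v,c)\longmapsto\bigl(((Y^3v)(\xi))_\xi,\ (c(\zeta))_\zeta\bigr).
\]
This map is surjective by~(F1) and interpolation.  The implicit function
theorem gives $v(\varepsilon),c(\varepsilon)\to0$ for which all these minimum
values are zero.  Call the resulting form $F_\varepsilon$, and take
$\varepsilon>0$ small.

\smallskip
\noindent\textit{Real zeros.}
Fix a strip $|Y|\le\gamma$, $X^2+Z^2=1$, on which $f$ is positive.  Outside
the strip $F_\varepsilon\to Y^2f$ in the $C^2$ sense.  Inside it, $f+Yv$ is
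bounded below by a positive constant, so $\widetilde F>0$ for $|y|\ge y_0$,
with $y_0$ independent of $\varepsilon$.  For $|y|\le y_0$ we have
$\widetilde F\to E$ in the $C^2$ sense.  Hence $F_\varepsilon$ is nonnegative,
and its real zeros are exactly the local minima above.  They are
nondegenerate and number at least $(d^2+1)+(2d+1)=(d+1)^2+1$.

\smallskip
\noindent\textit{Curves through the zeros.}
The zeros converge to $\cZ(f)\cup\{s=Y=0\}$.  A curve of degree at most
$\alpha(d)\le2d$ through this set contains the line $Y=0$.  The residual curve
would then contain $\cZ(f)$, which is impossible.  Lying on no curve of a
given degree is an open condition, and $\alpha(d+1)=\alpha(d)+1$ by the
hypothesis on $d$.  So $\cZ(F_\varepsilon)$ lies on no curve of degree less
than $\alpha(d+1)$.

\smallskip
\noindent\textit{Irreducibility.}
The form $F_\varepsilon$ has no real linear factor.  If it were reducible
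along a sequence $\varepsilon\to0$, then a subsequence of the normalised
factors would converge to $Y^2$ and $f$.  The quadratic factor would vanish at
the $2d+1$ zeros near $Y=0$.  But a real conic with two real points has
infinitely many.  So $F_\varepsilon$ is irreducible over $\reals$.  If it were
reducible over $\complexes$, it would be a product of two coprime conjugate
forms, and B\'ezout's theorem would allow at most $(d+1)^2$ real zeros.
\end{proof}

These two lemmas give admissible forms for all $d\ge3$.  We now move the zeros
and smooth the surplus ones, as in Brusotti's theorem.  For $d=3$ this
produces an open part of the Severi variety of extreme sextics studied
in~\cite{BHORS12}.

\begin{prop}\label{prop:family}
For each $d\ge3$ there is a semialgebraic set $\cV\subseteq\cP_{3,2d}$ of
dimension $d^2+3d$ whose members are admissible, have exactly $d^2+1$ real
zeros, and span extreme rays of $\cP_{3,2d}$.
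\end{prop}

\begin{proof}
Let $f$ be admissible.  We have
\[
\dim H_{3,\alpha(d)-1}=\binom{\alpha(d)+1}{2}\le\frac89d^2+\frac23d
=d^2+1-\Bigl(\frac d3-1\Bigr)^2 .
\]
So some $\Gamma\subseteq\cZ(f)$ with exactly $d^2+1$ points lies on no curve
of degree less than $\alpha(d)$.  For $g$ near $f$, let $\lambda_\xi(g)$ be
the local minimum value of $g$ near $\xi\in\cZ(f)$.  These functions are
semialgebraic, and their differentials are independent by~(F1) and~(F2).  In a
small ball around $f$, define $\cV$ by $\lambda_\xi=0$ for $\xi\in\Gamma$ and
$\lambda_\xi>0$ for $\xi\notin\Gamma$.  Its dimension is
$\binom{2d+2}2-(d^2+1)=d^2+3d$.  Its members are nonnegative with exactly
$d^2+1$ zeros, and the other conditions for admissibility are open.

A nonzero nonnegative summand of $g\in\cV$ is singular at every point of
$\cZ(g)$.  Since $4(d^2+1)>(2d)^2$ and $g$ is irreducible, B\'ezout's theorem
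shows that it is a multiple of $g$.
\end{proof}

\subsection{A dimension count}

\begin{thm}\label{thm:ternary}
For every $d\ge3$, the members of $\cV$ that lie in the closure of
$\Minf_{3,2d}$ are contained in a semialgebraic set of dimension less than
$\dim\cV$.
\end{thm}

\begin{proof}
By Corollary~\ref{crl:closure} and extremality, such a member lies in
$\mathcal R$, in $\mathcal S$ or in some $\overline{\cG_\tau^*}$.
Admissibility excludes $\mathcal R$ and $\mathcal S$.  By~\eqref{eq:frontier}
it is enough to prove, for every type,
\begin{equation}\label{eq:goal}
\dim\cG_\tau^*\le d^2+3d,\qquad\dim(\cG_\tau^*\cap\cV)<d^2+3d .
\end{equation}
We use that $\binom{e+2}2/e=\frac12(e+3+\frac2e)$ is nondecreasing on the
positive integers.

\smallskip
\noindent\textit{Split types.}
Here $\sum_{k\ge2}e_k\le d$, so $\dim\cG_\tau^*\le\binom{d+2}2<d^2+3d$.

\smallskip
\noindent\textit{Other types with $e_1=d$.}
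We may assume that $d$ is even, so $d\ge4$.  Also $e_k\le d-1$ for $k\ge2$.
Thus
\[
D(\tau)\le\binom{d+2}2+\frac d2\Bigl(d+2+\frac2{d-1}\Bigr)
=d^2+\frac52d+2+\frac1{d-1}<d^2+3d+1 .
\]
Moreover $\cG_\tau\cap\cV=\emptyset$ by Lemma~\ref{lem:large}.

\smallskip
\noindent\textit{Types with all $e_k\le d-1$.}
Now
\[
D(\tau)\le d\Bigl(d+2+\frac2{d-1}\Bigr)=d^2+2d+2+\frac2{d-1}.
\]
This is less than $d^2+3d$ for $d\ge4$, and equal to it for $d=3$.  It remains
to prove the second inequality of~\eqref{eq:goal} when $d=3$, all $e_k\le2$
and $D(\tau)=3\sum e_k=18$.  In this case $b=(1,\dots,1)$.

If $m<K$, a positive-dimensional group of rescalings of the $\pi_k$ fixes all
$\pi^{a_i}$ and $\pi^b$.  Then $\dim\cG_\tau<18$.  So let $m=K$ and
$g\in\cG_\tau\cap\cV$.  The sextic $\pi^{a_1}$ is a product of squares and
nonnegative quadratic forms.  It is SOS, so it does not vanish on all of
$\cZ(g)$.  Hence $g$ has a zero $\xi\in\reals^3$ with $h(\xi)>0$.  Scale any
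such zero so that $h(\xi)=1$.  Then all $\pi^{a_i}(\xi)=1$, and since the
$a_i$ span $\reals^K$,
\begin{equation}\label{eq:unit}
|\pi_1(\xi)|=\dots=|\pi_K(\xi)|=1 .
\end{equation}
The tuples $(\pi_k)$ for which~\eqref{eq:unit} has a solution form a set of
dimension at most $18+3-K$.  This settles the case $K\ge4$.

If $K=3$, all three factors are quadratic.  The entries of $a_1$ sum to $3$,
so one of them is odd, and we may assume $\pi_3\ge0$.  Being irreducible,
$\pi_3$ has at most one real zero.  At a zero of $g$ with
$h=\eta\,\pi_1\pi_2\pi_3>0$, equation~\eqref{eq:unit} gives
$\pi_1=\eta\,\pi_2$.  At a zero with $h=0$ all arguments vanish.  They have no
common factor, so at least two of the $\pi_k$ vanish there.  Thus $\cZ(g)$
lies in the union of the conic $\pi_1=\eta\,\pi_2$ and at most one point.  It
then lies on a cubic, contrary to admissibility.  So
$\cG_\tau\cap\cV=\emptyset$.
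\end{proof}

\section{the classification}\label{sec:main}

\begin{thm}[Hilbert's theorem for mean polynomials]\label{thm:main}
For $n,d\ge1$ the following are equivalent.
\begin{enumerate}
  \item $n\le2$, or $2d=2$, or $(n,2d)=(3,4)$.
  \item Every nonnegative polynomial of degree at most $2d$ in $n$ variables
  equals $\frac12(\sigma_1+\sigma_2)-\sqrt{\sigma_1\sigma_2}$ for some
  $\sigma_1,\sigma_2\in\Sigma$.
  \item Every nonnegative polynomial of degree at most $2d$ in $n$ variables
  lies in $T_\infty$.
  \item $\Minf_{n,2d}$ is dense in $\cP_{n,2d}$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume~(1).  Nonnegative polynomials that are univariate or of degree at most
two are sums of squares.  In the other two cases there are no bad points, by
the results quoted in Section~\ref{sec:local}.  So Theorem~\ref{thm:local}
gives~(2).  The implications (2)$\Rightarrow$(3)$\Rightarrow$(4) are
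immediate.

If~(1) fails, then either $n\ge4$ and $d=2$, or $n\ge3$ and $d\ge3$.
Theorems~\ref{thm:lax} and~\ref{thm:ternary} give a nonnegative form of degree
$2d$, in four or three variables respectively, outside the closure of the
corresponding cone.  It remains outside the closure of $\Minf_{n,2d}$, because
setting the additional variables to zero is continuous and preserves
membership in $T_\infty$.  So~(4) fails.
\end{proof}

\begin{crl}
Outside the Hilbert cases there is a nonempty open set of positive definite
forms $f\in H_{n,2d}$ with $f\notin T_\infty$.  For each of them and each
constant $\varepsilon>0$, the polynomial $f+\varepsilon$ nevertheless has the
shape~\eqref{eq:two}.
\end{crl}

\begin{proof}
The positive definite forms are open in $H_{n,2d}$ and dense in $\cP_{n,2d}$,
so the first claim follows from Theorem~\ref{thm:main}.  The second follows
from Theorem~\ref{thm:local}, since $f+\varepsilon$ is strictly positive.
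\end{proof}

\subsection{Future directions}

\begin{enumerate}
  \item \textit{Explicit ternary forms.}  Theorem~\ref{thm:ternary} excludes
  the general ten-zero sextic near $R$, but says nothing about $R$ itself.
  Does $R$ lie in $T_\infty$?
  \item \textit{Degree bounds.}  Our proof of Corollary~\ref{crl:uniform}
  gives no explicit exponent.  How does the least possible $N(3,d)$ grow
  with $d$?
\end{enumerate}

\end{document}
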